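# Minimax Regret on Patterns to Within $\tilde O(n^{1/9})$ Using Gaussian Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax regret of patterns of length $n$ is known to lie between a multiple of $n^{1/3}$ and the bound $O(n^{1/3}(\log n)^{4/3})$ of Tang (2022). We prove that it equals $c_*n^{1/3}+O(n^{1/9}(\log n)^{4/3})$, where $c_*<6$ is given by a Gaussian model. Up to logarithms, the remainder is the cube root of the main term, and the same accuracy holds for every alphabet size. The main tool is a pair of explicit channels that place a Poisson observation between two Gaussian observations of nearly equal variance.

**Keywords:** Patterns, profiles, minimax regret, remainder estimates, comparison of experiments

## 1. Introduction

What does it cost to predict a sequence whose alphabet is unknown? For the pattern of an iid sequence under log-loss, the cost is the minimax regret $\hat R(\mathcal I_\Psi^n)$, defined in Section 1.2. In nats, the best published bounds we know are

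$$\left(\tfrac32-o(1)\right)n^{1/3}\le \hat R(\mathcal I^n_\Psi)\le 38\,n^{1/3}(\log n)^{4/3}. \tag{1}$$

The lower bound is from Orlitsky and Santhanam (2004) and Orlitsky et al. (2004). The upper bound is Theorem 1 of Tang (2022). Our main result replaces (1) by an asymptotic formula with a power saving in the remainder.

**Theorem 1** *The constant $c_*$ defined in (5) satisfies $3/2\le c_*<6$. There is an absolute constant $C$ such that for all $n\ge2$,*

$$\left|\hat R(\mathcal I^n_\Psi)-c_*n^{1/3}\right|\le C\,n^{1/9}(\log n)^{4/3}. \tag{2}$$

*The same holds for patterns of iid sources on arbitrary countable alphabets.*

The theorem removes the logarithm from (1) and shows that $\hat R(\mathcal I^n_\Psi)/n^{1/3}$ converges. Its main content is the size of the remainder, which is polynomially smaller than even the square root of the regret.

To reach this accuracy we avoid a normal approximation of the individual symbol counts, whose errors would accumulate over the symbols. We show that a Poisson count can simulate a slightly noisier Gaussian, and can be simulated by a slightly cleaner one, with negligible error. The two Gaussian problems differ only by a change of scale.

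### 1.1. Patterns, Profiles and Their Probabilities

The *pattern* of $x^n$ replaces each symbol by the rank of its first appearance. The *profile* is the multiset of nonzero symbol counts. For instance, *level* has pattern $12321$ and profile $\{2,2,1\}$.

For a distribution $P$, let $\mu_P(\varphi)$ be the probability that $n$ iid draws from $P$ have profile $\varphi$. Let $\mathcal I^n_{\Psi,k}$ be the class of all $\mu_P$ with $P$ on $k$ symbols, where $k=\infty$ means a countable alphabet. As in Tang (2022), $\mathcal I^n_\Psi=\mathcal I^n_{\Psi,n}$.

### 1.2. Regret and the Shtarkov Sum

By Shtarkov (1987), the minimax regret is

$$\hat R(\mathcal I^n_{\Psi,k})=\inf_Q\sup_\varphi\sup_P\log\frac{\mu_P(\varphi)}{Q(\varphi)}=\log S(n,k),\qquad S(n,k)=\sum_\varphi\sup_P\mu_P(\varphi).$$

Patterns with equal profiles are equally likely, so summing over patterns gives the same $S(n,k)$. The sum is nondecreasing in $k$. It is nondecreasing in $n$ because the pattern of $x^{n-1}$ is a function of the pattern of $x^n$. Also

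$$S(n,\infty)\le 2S(n,n^2). \tag{3}$$

To see this, map the symbols independently and uniformly to $\{1,\dots,n^2\}$. Each sequence keeps its profile with probability at least $1/2$. So for each $P$ and $\varphi$, some image $P'$ of $P$ has $\mu_{P'}(\varphi)\ge\mu_P(\varphi)/2$.

### 1.3. The Constant and General Alphabet Sizes

Let $N_v$ be the centered normal density of variance $v$, and let $\operatorname{per}$ denote the permanent. For $L,u>0$ put

$$G(L,u)=\log\sum_{m\ge0}\frac{e^{-mu}}{m!}\int_{\mathbb R^m}\max_{\theta\in[0,L]^m}\operatorname{per}[N_1(y_j-\theta_i)]\,dy,\qquad p(u)=\lim_{L\to\infty}\frac{G(L,u)}L. \tag{4}$$

Define

$$A(\alpha)=\int_0^\infty p(\alpha+x^2/4)\,dx,\qquad c_*=3\,(A(0)/2)^{2/3}, \tag{5}$$

$$M(n,k)=\inf_{\alpha\ge0,\ \beta>0}\left\{\alpha k+\beta n+\frac{A(\alpha)}{\sqrt\beta}\right\}=\inf_{\alpha\ge0}\left\{\alpha k+3\left(\frac{A(\alpha)}2\right)^{2/3}n^{1/3}\right\}. \tag{6}$$

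Lemma 7 shows that these quantities exist and are finite. We deduce Theorem 1 from a statement that is uniform in the alphabet size.

**Theorem 2** *There is an absolute constant $C$ such that for all integers $n\ge2$ and $k\ge1$, with $M=M(n,k)$,*

$$\left|\hat R(\mathcal I^n_{\Psi,k})-M\right|\le C\left(M^{1/3}(\log n)^{4/3}+(\log n)^3\right).$$

### 1.4. Earlier Work on Regret and Redundancy

Orlitsky et al. (2004) bounded the regret by $\pi\sqrt{2n/3}$ by counting profiles. Acharya et al. (2012) found the exponent $1/3$ for average redundancy. Acharya et al. (2013) obtained $n^{1/3}(\log n)^4$ for regret, and Tang (2022) lowered the power of the logarithm by divergence covering. For $k=o(n^{1/3})$, Åberg et al. (1997) gave a lower bound of about $\frac{k-1}2\log(n/k^3)$. Shamir (2006) proved an average-case analogue, and an upper bound of about $\frac{k-1}2\log(n/k^2)$ when all symbols are likely to occur.

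Several of our tools are borrowed:

- Poisson sampling and splitting the range of probabilities follow Acharya et al. (2012, 2013). Tilted Poisson Shtarkov sums appear in Yang and Barron (2017).
- Local polynomial approximation is used for profiles by Han and Shiragur (2021). Our symmetrized densities are the permutation mixtures of Han and Niles-Weed (2024).
- The limit $p$ is a pressure in the sense of statistical mechanics (Ruelle, 1969), and $A$ is its local density approximation.
- Comparison of experiments through channels goes back to Blackwell (1953). Poisson and Gaussian observations are compared with polynomially small error by Brown et al. (2004) and Ouimet (2020). Teh and Polyanskiy (2023) compare the two kinds of mixtures.
- Section 6 uses the Shapley–Folkman bound on duality gaps (Aubin and Ekeland, 1976), iterated in the manner of Beck and Fiala (1981).

## 2. Overview of Proof

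We give each symbol a Poisson count of mean $\lambda=\theta^2/4$. The constraints on $k$ and $n$ are replaced by a price $\alpha+\beta\lambda$ per symbol. For Theorem 1, the relevant $\theta$ fill an interval of length $X\approx n^{1/3}$. In this overview we ignore logarithms.

Section 3 shows that cutting the interval changes the regret by a bounded amount. Section 4 treats Gaussian observations by cutting into $m$ blocks and freezing the price on each. The first-order error cancels, so the total error is $m+X/m^2$, which is $X^{1/3}$ for the best $m$.

Section 5 places the Poisson model between Gaussian models of variance $1\pm\delta$, with $\delta\approx X^{-2/3}$. This costs $\delta X\approx X^{1/3}$ as well. Section 6 restores the constraints by a rounding argument and completes the proof.

Throughout, $C$ and the constants in $O(\cdot)$ are absolute. The parameter $\ell$ is at least a large absolute constant $\ell_0$, and

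$$\varepsilon=e^{-\ell},\qquad \eta=e^{-10\ell},\qquad \rho=10\sqrt\ell .$$

## 3. Shtarkov Sums of Unordered Samples

Let $\mathcal Y$ be $\mathbb R$ with Lebesgue measure, or a countable set with counting measure. A *family* $\mathcal F$ is a set of nonnegative integrable functions on $\mathcal Y$. The *mass* of a function is its integral. Put

$$W^{\mathcal F}_m(y)=\sup_{f_1,\dots,f_m\in\mathcal F}\frac1{m!}\operatorname{per}[f_i(y_j)],\qquad H(\mathcal F)=\log\sum_{m\ge0}\int_{\mathcal Y^m}W_m^{\mathcal F}.$$

Suprema of functions are essential suprema. The term $m=0$ equals $1$, so $H\ge0$. A *kernel* $T(y,y')\ge0$ acts by $Tf(y')=\int f(y)T(y,y')\,dy$. Its *rows* are the functions $T(y,\cdot)$.

**Lemma 3**

*(a) If each member of $\mathcal F$ is bounded by a member of $\mathcal G$, then $H(\mathcal F)\le H(\mathcal G)$. If the rows of $T$ have mass at most $1$, then $H(T\mathcal G)\le H(\mathcal G)$.*

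*(b) $H(\mathcal F\cup\mathcal G)\le H(\mathcal F)+H(\mathcal G)$, with equality if the two families are supported on disjoint sets.*

*(c) If $r\ge0$ has mass $z<1$, then $H(\mathcal F+r)\le H(\mathcal F/(1-z))-\log(1-z)$. In particular, a family bounded by $r$ has $H\le-\log(1-z)$.*

*(d) If $u=\mathbb E\,u_s$ is an average of functions of $\theta$, then $H(\{e^{-u(\theta)}f_\theta\})\le\mathbb E\,H(\{e^{-u_s(\theta)}f_\theta\})$.*

*(e) If $|\mathcal Y|=D$ and all members of $\mathcal F$ have mass at most $z<1$, then $H(\mathcal F)\le-D\log(1-z)$.*

**Proof** (a) The first claim is immediate. The second follows from $W_m^{T\mathcal G}\le T^{\otimes m}W_m^{\mathcal G}$.

(b) Expanding the permanent along the rows taken from $\mathcal F$ gives

$$W_m^{\mathcal F\cup\mathcal G}(y)\le\sum_{K\subseteq[m]}\binom m{|K|}^{-1}W^{\mathcal F}_{|K|}(y_K)\,W^{\mathcal G}_{m-|K|}(y_{K^c}).$$

For disjoint supports at most one term is nonzero, and equality holds. Now integrate and sum over $m$.

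(c) Multilinearity gives $W_m^{\mathcal F+r}(y)\le\sum_KW^{\mathcal F}_{|K|}(y_K)\prod_{i\notin K}r(y_i)$. Integrate and use $\sum_{m\ge a}\binom maz^{m-a}=(1-z)^{-a-1}$.

(d) The function $\log W_m(y)$ is a supremum of affine functions of $u$. Apply Hölder's inequality.

(e) Each of the $\binom{m+D-1}{D-1}$ types contributes at most $z^m$ to $\sum_yW_m(y)$. ∎

Write $\mathcal F\preceq\mathcal G$ if there are $T$ and $r$ such that every $f\in\mathcal F$ satisfies $f\le Tg+r$ for some $g\in\mathcal G$. Here $T$ is the identity or a kernel with rows of mass at most $1+\eta$, and $r\ge0$ has mass at most $\eta$. Neither may depend on $f$.

**Lemma 4** *If $\mathcal F\preceq\mathcal G$, then $H(\mathcal F)\le H(e^{3\eta}\mathcal G)+\frac12$. If also $H(e^{\varepsilon/2}\mathcal G)\le e^{5\ell}$, then $H(\mathcal F)\le H(\mathcal G)+1$.*

**Proof** The first claim follows from Lemma 3(a) and (c), since $(1+\eta)/(1-\eta)\le e^{3\eta}$. By (d),

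$$H(e^{3\eta}\mathcal G)\le H(\mathcal G)+(6\eta/\varepsilon)H(e^{\varepsilon/2}\mathcal G),$$

which gives the second. ∎

We use two models $\{f_\theta:\theta\ge0\}$. In the *Gaussian model*, $f_\theta(y)=N_1(y-\theta)$ on $\mathbb R$. In the *Poisson model*, the count $j$ is placed at the point $y=2\sqrt j$, and

$$f_\theta(2\sqrt j)=\mathrm{Poi}_\lambda(j)=e^{-\lambda}\lambda^j/j!,\qquad\lambda=\theta^2/4 .$$

Both satisfy

$$f_\theta(y)\le e^{-(y-\theta)^2/4}. \tag{7}$$

For the Poisson model with $j\ge1$, this follows from $\mathrm{Poi}_\lambda(j)\le e^{j-\lambda}(\lambda/j)^j$ and $\log x\le2(\sqrt x-1)$. For $j=0$ it is an equality.

For an interval $I$ and a price function $u$, define

$$H(I,u)=H(\{e^{-u(\theta)}f_\theta:\theta\in I\}),\qquad H^\circ(I,u)=H(\{e^{-u(\theta)}f_\theta\mathbf 1_I:\theta\ge0\}).$$

The first restricts the parameters and the second restricts the observations. By Lemma 3(a) and (b), $H$ is subadditive and $H^\circ$ is superadditive over disjoint intervals.

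Let $\Omega=[0,e^{3\ell}]$ and

$$r_0(y)=\exp\left(-\tfrac14\max\{\rho,\operatorname{dist}(y,\Omega)\}^2\right).$$

In both models $r_0$ has mass at most $Ce^{6\ell-25\ell}\le\eta$. By (7),

$$f_\theta(y)\le r_0(y)\quad\text{if }|y-\theta|\ge\rho\text{ and one of }y,\theta\text{ lies in }\Omega. \tag{8}$$

**Lemma 5** *In both models, if $I\subseteq\Omega$ is an interval and $u\ge\varepsilon/2$, then $H(I,u)\le C\ell^2(1+|I|/\rho)$.*

**Proof** By subadditivity, assume $I\subseteq[a,a+\rho]$ with $a\ge0$. Let $U=\mathcal Y\cap[a-\rho,a+2\rho]$. By (8), $f_\theta\le f_\theta\mathbf 1_U+r_0$.

Let $D=\lceil4000\ell\rceil$. We claim that there are at most $D$ probability densities $k_i$, and coefficients $c_i(\theta)\ge0$, such that

$$\sum_ic_i(\theta)k_i\le f_\theta\mathbf 1_U\le(1+\eta)\sum_ic_i(\theta)k_i\qquad(\theta\in I). \tag{9}$$

In the Poisson model with $a<\rho$, we have $|U|\le D$, and point masses will do.

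In the other cases, $f_\theta(y)$ on $I\times U$ is a function of $\theta$, times a function of $y$, times $e^{s(\theta)t(y)}$, where $s,t\ge0$ and $st\le5\rho^2$. For the Gaussian model take $s=\theta-a$ and $t=y-a+\rho$. For the Poisson model take

$$s=2\log(\theta/a)\le2\rho/a,\qquad t=j-(a-\rho)^2/4\le9\rho a/4 .$$

Keep the first $D$ terms of the series of $e^{st}$. They are nonnegative, and the relative error is at most $(st)^D/D!\le e^{-D}$. This proves (9).

The left inequality in (9) gives $\sum_ic_i(\theta)\le1$. The first part of Lemma 4 and Lemma 3(e) now give

$$H(I,u)\le-D\log(1-e^{3\eta-\varepsilon/2})+\tfrac12\le C\ell^2 .\qquad∎$$

In particular, the extra hypothesis of Lemma 4 holds whenever the parameters lie in $\Omega$ and the prices are at least $\varepsilon$. We use this below without further comment.

**Lemma 6** *In both models, let $I\subseteq[0,e^{2\ell}]$ be an interval and $u\ge\varepsilon$. Then $|H^\circ(I,u)-H(I,u)|\le C\ell^2$. If intervals $I_1,\dots,I_m$ partition $I$, then*

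$$0\le\sum_iH(I_i,u)-H(I,u)\le Cm\ell^2. \tag{10}$$

**Proof** Let $I^+$ consist of the $\theta\ge0$ within distance $\rho$ of $I$. Let $I^-$ consist of the $\theta$ with $[\theta-\rho,\theta+\rho]\subseteq I$. By (8), $f_\theta\mathbf 1_I\le r_0$ for $\theta\notin I^+$, and $f_\theta\le f_\theta\mathbf 1_I+r_0$ for $\theta\in I^-$. Lemma 4 gives

$$H(I^-,u)-1\le H^\circ(I,u)\le H(I^+,u)+1 .$$

By subadditivity and Lemma 5, both $H(I^\pm,u)$ are within $C\ell^2$ of $H(I,u)$. This proves the first claim. Then (10) follows because $H$ is subadditive and $H^\circ$ is superadditive. ∎

## 4. Regret in the Gaussian Model

This section concerns the Gaussian model only. For a constant price $u$, translation invariance gives $H(I,u)=G(|I|,u)$, with $G$ as in (4).

**Lemma 7** *The limit $p$ exists and is convex and nonincreasing. For $u\ge\varepsilon$ and $L\le e^{2\ell}$,*

$$Lp(u)\le G(L,u)\le Lp(u)+C\ell^2,\qquad p(u)\le C\ell^{3/2}. \tag{11}$$

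*For all $u>0$,*

$$e^{-u}/\sqrt{2\pi}\le p(u)\le Ce^{-u}(1+u^{-1/6}). \tag{12}$$

**Proof** The function $G$ is finite by Lemma 5, and it is nondecreasing and subadditive in $L$. Hence $p(u)$ exists and equals $\inf_LG(L,u)/L$. It inherits monotonicity and convexity from Lemma 3(a) and (d). Taking $L=\rho$ in Lemma 5 gives $p(u)\le C\ell^{3/2}$.

Apply (10) to $[0,2^iL]$, with $\ell+i$ in place of $\ell$:

$$2G(2^{i-1}L,u)\le G(2^iL,u)+C(\ell+i)^2 .$$

Dividing by $2^i$ and summing over $i\ge1$ completes (11).

For the lower bound in (12), restrict (4) to $y\in[0,L]^m$, take $\theta=y$, and keep the diagonal term of the permanent. For the upper bound when $u\le1$, use (11) with $\ell=\max\{\ell_0,\log(1/u)\}$.

Finally, $\sup_{\theta\in[0,L]}f_\theta$ has mass $1+L/\sqrt{2\pi}$. So Lemma 3(c) gives

$$p(u)\le-L^{-1}\log\left(1-e^{-u}(1+L/\sqrt{2\pi})\right) \tag{13}$$

whenever the right side is defined. Taking $L=1$ covers $u\ge1$. ∎

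It follows from (12) that $e^{-\alpha}/\sqrt2\le A(\alpha)\le Ce^{-\alpha}$ for all $\alpha\ge0$. From now on the price is

$$u(\theta)=\alpha+\beta\theta^2/4. \tag{14}$$

**Lemma 8** *Let $\alpha\ge\varepsilon$, $\beta>0$, $0<X\le e^{2\ell}/2$ and $I=[X,2X]$. Put $\tau_X=Xp(\alpha+\beta X^2/16)$. In the Gaussian model,*

$$\left|H(I,u)-\int_Ip(u(x))\,dx\right|\le C\left(\ell^{4/3}\tau_X^{1/3}+\ell^2\right).$$

**Proof** Write $\tau=\tau_X$, fix an integer $m\ge2$, and let $L=X/m$. Since $p$ is nonnegative, convex and nonincreasing, it has Lipschitz constant at most $16\tau/(\beta X^3)$ on $[\alpha+\beta X^2/8,\infty)$. So on $[3X/4,9X/4]$, the function $g(x)=p(u(x))$ has Lipschitz constant at most $18\tau/X^2$, and

$$|p(u(x)+z)-g(x)|\le\frac{\tau}{Xm^2}\qquad\text{for }|z|\le\beta L^2/16. \tag{15}$$

Choose $s$ uniformly in $[0,L]$, and let $x_s(\theta)$ be the point of $s+L\mathbb Z$ nearest to $\theta$. The level sets of $x_s$ cut $I$ into at most $m+1$ blocks. For each $\theta$, the offset $x_s(\theta)-\theta$ has the law of a uniform variable $Z$ on $[-L/2,L/2]$.

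The function $\Gamma(z)=\int_{X+z}^{2X+z}g$ has a derivative with Lipschitz constant at most $36\tau/X^2$. Since $\mathbb EZ=0$,

$$\Sigma:=\mathbb E\int_Ig(x_s(\theta))\,d\theta=\mathbb E\,\Gamma(Z)=\int_Ig+O(\tau/m^2). \tag{16}$$

*Upper bound.* The price $u_s(\theta)=u(x_s(\theta))-\beta L^2/48$ is constant on each block and is at least $\alpha$. Since $\mathbb EZ^2=L^2/12$, we have $\mathbb E\,u_s=u$ exactly. Lemma 3(d), subadditivity, (11) and (15) give

$$H(I,u)\le\mathbb E\,H(I,u_s)\le\Sigma+\tau/m^2+Cm\ell^2 .$$

*Lower bound.* Let $J$ be a block with midpoint $x$. The model is invariant under reflection about $x$, so the prices $u(\theta)$ and $u(2x-\theta)$ give the same value of $H$ on $J$. Their average is at most $u(x)+\beta L^2/16$. Lemma 3(d), (11) and (15) give

$$H(J,u)\ge|J|\,p(u(x)+\beta L^2/16)\ge|J|\left(g(x)-\frac\tau{Xm^2}\right).$$

The midpoint equals $x_s$ except in the two end blocks. There, replacing $x$ by $x_s$ changes $|J|g(x)$ by $O(\tau/m^2)$. Summing over blocks with (10) and averaging over $s$ gives

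$$H(I,u)\ge\Sigma-C\tau/m^2-Cm\ell^2 .$$

Now use (16) and take $m=2+\lfloor(\tau/\ell^2)^{1/3}\rfloor$. ∎

## 5. Comparing the Poisson and Gaussian Models

We use the Hermite polynomials, defined by $\sum_m\mathrm{He}_m(t)x^m/m!=e^{xt-x^2/2}$. They are monic, and the zeros of $\mathrm{He}_m$ lie in $[-2\sqrt m,2\sqrt m]$. The inequality of Indritz (1961) states that, for real $t$,

$$|\mathrm{He}_m(t)|\le\sqrt{m!}\,e^{t^2/4}. \tag{17}$$

Let $Z$ be standard normal. The generating function gives

$$\mathbb E\,\mathrm{He}_m(z+Z)=z^m,\qquad\mathbb E\,\mathrm{He}_{2j}(\sqrt vZ)=\frac{(2j)!}{2^jj!}(v-1)^j. \tag{18}$$

It also gives $\mathrm{He}_m(t)=\mathbb E(t+iZ)^m$. Hence, for $0<q<1$,

$$\sum_{j\ge0}\frac{(q/2)^j}{j!}\mathrm{He}_{2j}(t)=(1+q)^{-1/2}\exp\frac{qt^2}{2(1+q)}. \tag{19}$$

**Lemma 9** *Let $100\sqrt\ell\le X\le e^\ell$ and $\delta=(1000\ell/X^2)^{1/3}$, so that $\delta<1/2$. For $\theta$ ranging over $[X,2X]$ and any price $u\ge0$,*

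$$\{e^{-u(\theta)}N_{1+\delta}(\cdot-\theta)\}\ \preceq\ \{e^{-u(\theta)}\mathrm{Poi}_{\theta^2/4}\}\ \preceq\ \{e^{-u(\theta)}N_{1-\delta}(\cdot-\theta)\}.$$

**Proof** We compare members with the same $\theta$, so it suffices to treat $u=0$. We first construct signed kernels that do the job exactly, and then discard their negative parts.

*Exact kernels.* Put $\lambda=\theta^2/4$, $q=\frac{1-\delta}{1+\delta}$ and $t=y\sqrt{2/(1-\delta^2)}$. Then $y^2/(2(1+\delta))=(1-\delta)t^2/4$. Define the even functions

$$\psi_j(y)=q^j\,\mathrm{He}_{2j}(t)\,e^{-(1-\delta)t^2/4},\qquad a_j=\frac{2^jj!}{(2j)!\sqrt{2\pi(1+\delta)}}\,\psi_j,\qquad b_j=\frac{\sqrt{1+q}}{2^jj!}\,\psi_j .$$

They satisfy

$$\sum_j\mathrm{Poi}_\lambda(j)\,a_j(y)=\frac{N_{1+\delta}(y-\theta)+N_{1+\delta}(y+\theta)}2,\qquad\int a_j=1, \tag{20}$$

$$\int N_{1-\delta}(y-\theta)\,b_j(y)\,dy=\mathrm{Poi}_\lambda(j),\qquad\sum_jb_j(y)=1. \tag{21}$$

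For the first identity in (20), take the even part of the generating function at $x=\sqrt{2q\lambda}$. The sum becomes

$$N_{1+\delta}(y)\,e^{-\theta^2/(2(1+\delta))}\cosh\frac{\theta y}{1+\delta},$$

as required. The second identity is (18) with $v=2/(1-\delta)$, for which $v-1=1/q$.

For the first identity in (21), completing the square gives

$$N_{1-\delta}(y-\theta)\sqrt{1+q}\,e^{-y^2/(2(1+\delta))}=e^{-\lambda}N_{(1-\delta^2)/2}\left(y-\tfrac{(1+\delta)\theta}2\right).$$

Under the last density, $t$ has variance $1$ and mean $\sqrt{2\lambda/q}$, so (18) applies. The second identity is (19).

*Negative parts.* If $\psi_j(y)<0$, then $t^2\le8j$, and hence $y^2\le4j$. Since $\log q\le-2\delta-2\delta^3/3$, at such points (17) gives

$$|\psi_j(y)|\le\sqrt{(2j)!}\;q^je^{\delta t^2/4}\le\sqrt{(2j)!}\;e^{-2j\delta^3/3}.$$

The terms linear in $\delta$ cancel in the exponent, which is why $\delta$ must be of order $X^{-2/3}$ here.

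Put $d_j=6(j+1)e^{-2j\delta^3/3}$. From $4^j/(2j+1)\le\binom{2j}j\le4^j$ we obtain

$$\int a_j^-\le d_j,\qquad b_j^-(y)\le d_j\,\mathbf 1\{j\ge y^2/4\}. \tag{22}$$

Let $j_0=X^2/16$. We have $\delta^{-3}\le e^{2\ell}$ and $j_0\delta^3/3>20\ell$. Therefore

$$\sum_{j\ge0}d_j\le Ce^{4\ell},\qquad\sum_{j\ge j_0}d_j\le Ce^{4\ell-20\ell}\le\eta. \tag{23}$$

*From Poisson to Gaussian.* Let $T(j,y)=2a_j^+(y)\mathbf 1\{y>0,\ j\ge j_0\}$. Its rows have mass at most $1+\eta$, by (20), (22) and (23). For $j<j_0$, (7) gives $\mathrm{Poi}_\lambda(j)\le e^{-X^2/16}$. So (20) yields $N_{1+\delta}(\cdot-\theta)\le T\,\mathrm{Poi}_\lambda+r$, where

$$r(y)=N_{1+\delta}(y-X)\mathbf 1\{y\le0\}+2e^{-X^2/16}\sum_{j<j_0}a_j^+(y).$$

This function does not depend on $\theta$. Its mass is at most $e^{-X^2/3}+Ce^{4\ell-X^2/16}\le\eta$.

*From Gaussian to Poisson.* Let $T'(y,j)=b_j^+(y)\mathbf 1\{y\ge X/2\}$. Its rows have mass at most $1+\eta$, by (21), (22) and (23). By (21), $\mathrm{Poi}_\lambda\le T'N_{1-\delta}(\cdot-\theta)+r'$, where

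$$r'(j)=\int_{y<X/2}N_{1-\delta}(y-X)\,b_j^+(y)\,dy .$$

The mass of $r'$ is at most $Ce^{4\ell-X^2/8}\le\eta$. ∎

We will also need the tilting identity

$$e^{-\beta\lambda}\mathrm{Poi}_\lambda(j)=(1+\beta)^{-j}\,\mathrm{Poi}_{(1+\beta)\lambda}(j). \tag{24}$$

**Proposition 10** *Let $\alpha,\beta\ge\varepsilon$, let $u$ be the price (14), and put $B=A(\alpha)/\sqrt\beta$ and $J_0=[0,e^\ell]$. In the Poisson model, each of $H(J_0,u)$, $H^\circ(J_0,u)$ and $H([0,\infty),u)$ equals*

$$B+O\left(\ell^{4/3}B^{1/3}+\ell^3\right).$$

**Proof** Note that $B=\int_0^\infty p(u(x))\,dx$. By (12), the range $x>e^\ell$ contributes $O(1)$ to this integral. For $\theta>e^\ell$, (24) gives

$$e^{-u(\theta)}\mathrm{Poi}_\lambda(j)\le e^{-e^\ell/8}(1+\varepsilon/2)^{-j}.$$

The right side has mass at most $1/2$, so this range contributes $O(1)$ to $H$ by Lemma 3(b) and (c). In view of Lemma 6, it remains to estimate $H(J_0,u)$.

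Cut $J_0$ into $O(\ell)$ intervals $[X,2X]$, with $X=2^{-i}e^\ell\ge100\sqrt\ell$, and an initial interval of length at most $200\sqrt\ell$. By (10), the cuts cost $O(\ell^3)$. The initial interval contributes $O(\ell^2)$ to both $H$ and the integral, by Lemma 5 and (11).

By Lemmas 9 and 4, $H([X,2X],u)$ lies, to within $1$, between its Gaussian counterparts with variances $\sigma^2=1\pm\delta$. Dividing $y$ and $\theta$ by $\sigma$ gives the unit-variance model, with $X/\sigma$ and $\beta\sigma^2$ in place of $X$ and $\beta$. So by Lemma 8 these counterparts equal

$$\frac1\sigma\int_X^{2X}p(u(x))\,dx+O\left(\ell^{4/3}\tau_X^{1/3}+\ell^2\right).$$

The integral is at most $\tau_X$, so dropping the factor $1/\sigma$ costs $O(\delta\tau_X)$. By (11),

$$\delta\tau_X=10\,\ell^{1/3}(\tau_X/X)^{2/3}\,\tau_X^{1/3}\le C\ell^{4/3}\tau_X^{1/3}.$$

It remains to sum these errors. Put $z=X\sqrt\beta$. By (12) and $A(\alpha)\ge e^{-\alpha}/\sqrt2$,

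$$\tau_X\le CB\,(z+z^{2/3})\,e^{-z^2/16}.$$

The values of $z$ form a geometric progression of ratio $2$. Hence $\sum_X\tau_X^{1/3}\le CB^{1/3}$. ∎

## 6. Fixing the Length and the Alphabet Size

Let $W_k$ refer to the unpriced family $\{\mathrm{Poi}_\lambda:\lambda\ge0\}$. For $J\subseteq[0,\infty)$ and $v=(k,n)$, let $s_J(v)$ be the sum of $W_k(j_1,\dots,j_k)$ over all count vectors with sum $n$ and with every $2\sqrt{j_i}\in J$. In particular, $s_J(0,0)=1$.

Independent Poisson counts are multinomial given their sum. The total mean and the proportions can be optimized separately, so for $k\ge1$,

$$s_{[0,\infty)}(k,n)=\mathrm{Poi}_n(n)\,S(n,k). \tag{25}$$

For disjoint sets $J$ and $J'$,

$$s_{J\cup J'}(v+v')\ge s_J(v)\,s_{J'}(v'). \tag{26}$$

Indeed, the block-diagonal terms of the permanent give $W_{k+k'}(j,j')\ge\binom{k+k'}k^{-1}W_k(j)W_{k'}(j')$. Moreover, all interleavings of all such pairs $(j,j')$ are distinct vectors.

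Put $\gamma=\log(1+\beta)$ and $\xi=(\alpha,\gamma)$. By (24),

$$\Lambda_J(\xi):=\log\sum_vs_J(v)e^{-\xi\cdot v}=H^\circ(J,u). \tag{27}$$

Proposition 10 estimates this generating function. The next lemma recovers a single coefficient with only a polylogarithmic loss. Vector inequalities are coordinatewise.

**Lemma 11** *If $1\le k,n\le e^\ell$, then*

$$\log S(n,k)\ge\inf_{\alpha,\gamma\ge\varepsilon}\left\{\alpha k+\gamma n+\Lambda_{J_0}(\alpha,\gamma)\right\}-C\ell^3 .$$

**Proof** Let $J\subseteq J_0$ be an interval, and write $|v|$ for the sum of the coordinates of $v$. At most $e^{2\ell}$ counts lie in $J$, so $\Lambda_J(\varepsilon/2,\varepsilon/2)\le e^{5\ell}$ by Lemma 3(e). Hence, for $\xi\ge(\varepsilon,\varepsilon)$, the terms with $|v|>e^{7\ell}$ contribute at most $1$ to the sum in (27).

Let $\mathcal V_J=\{v:s_J(v)>0,\ |v|\le e^{7\ell}\}$, a finite set containing $0$. Define

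$$h_J(v)=\log s_J(v)-\varepsilon|v|,\qquad g_J(\zeta)=\max_{v\in\mathcal V_J}\{h_J(v)-\zeta\cdot v\}.$$

For all $\zeta\ge0$ we then have

$$g_J(\zeta)\le\Lambda_J(\zeta+(\varepsilon,\varepsilon))\le g_J(\zeta)+C\ell. \tag{28}$$

If $J'$ and $J''$ are the two disjoint halves of $J$, then Lemma 6 and (28) give

$$g_J(\zeta)\le g_{J'}(\zeta)+g_{J''}(\zeta)+C\ell^2\qquad\text{for all }\zeta\ge0. \tag{29}$$

Consider a collection $\mathcal J$ of disjoint intervals and a budget $b\in[0,\infty)^2$. Let $\mathrm{LP}(\mathcal J,b)$ be the maximum of $\sum_{J\in\mathcal J}\mathbb E\,h_J(v_J)$ over random vectors $v_J\in\mathcal V_J$ with $\sum_J\mathbb E\,v_J\le b$. This is a finite, feasible linear program in the laws of the $v_J$. By duality,

$$\mathrm{LP}(\mathcal J,b)=\inf_{\zeta\ge0}\Big\{\zeta\cdot b+\sum_{J\in\mathcal J}g_J(\zeta)\Big\}. \tag{30}$$

Apart from nonnegativity there are $|\mathcal J|+2$ constraints. A basic optimal solution therefore has at most $|\mathcal J|+2$ nonzero probabilities. So all but at most two of its $v_J$ are deterministic.

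Start from $\mathcal J=\{J_0\}$ and $b=(k,n)$. By (28) and (30), the value is at least the infimum in the lemma minus $C\ell$. Repeat the following round while $\mathcal J$ is nonempty.

1. Take a basic optimal solution.
2. Freeze each deterministic $v_J$: remove $J$ from $\mathcal J$ and subtract $v_J$ from $b$.
3. Replace each of the at most two remaining intervals by its halves.

The budget stays nonnegative. Track the quantity

$$\sum_{\text{frozen }J}h_J(v_J)+\mathrm{LP}(\mathcal J,b).$$

Step 2 does not decrease it, because the rest of the solution remains feasible. Step 3 decreases it by at most $C\ell^2$, by (29) and (30).

Stop after at most $\lceil\ell/\log2\rceil$ rounds. At most four intervals remain, each of length at most $1$. Their program has value at most $\sum_Jg_J(0)\le C\ell^2$, by (28) and Lemmas 5 and 6. So the sum of the frozen $h_J(v_J)$ is at least the initial value minus $C\ell^3$.

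The frozen intervals are disjoint, and their vectors sum to at most $(k,n)$. By (26), (25) and the monotonicity of $S$, the sum of the frozen $h_J(v_J)$ is at most $\log S(n,k)$. ∎

Before concluding, we evaluate $M$ for large alphabets. Since $\alpha+x^2/4\le(x+2\sqrt\alpha)^2/4$, (12) gives

$$A(0)-A(\alpha)\le\int_0^{2\sqrt\alpha}p(x^2/4)\,dx\le C\alpha^{1/3}.$$

Hence $3(A(\alpha)/2)^{2/3}\ge c_*A(\alpha)/A(0)\ge c_*-C\alpha^{1/3}$. The expression $\alpha n-C(\alpha n)^{1/3}$ is bounded below, so (6) gives

$$M(n,k)\le c_*n^{1/3}\ \text{ for all }k,\qquad M(n,k)=c_*n^{1/3}+O(1)\ \text{ for }k\ge n. \tag{31}$$

**Proof of Theorem 2** By (3) and (31), we may assume $k\le n^2$. Take $\ell=\max\{\ell_0,2\log n\}$, so that $\varepsilon k\le1$ and $\varepsilon n\le1$. Put $E=\ell^{4/3}M^{1/3}+\ell^3$.

*Upper bound.* Choose $(\alpha,\beta)$ within $1$ of the first infimum in (6), and then add $\varepsilon$ to both. This gives $\alpha k+\beta n+B\le M+3$. By (25), (27), $\gamma\le\beta$ and Proposition 10,

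$$\log S(n,k)\le\alpha k+\beta n+H([0,\infty),u)-\log\mathrm{Poi}_n(n)\le M+CE .$$

*Lower bound.* By Lemma 11, it suffices to show that $\alpha k+\gamma n+\Lambda_{J_0}(\alpha,\gamma)\ge M-CE$ for all $\alpha,\gamma\ge\varepsilon$. This is immediate if $\gamma n\ge M$. Otherwise $\gamma\le c_*n^{-2/3}$, so $\beta=e^\gamma-1$ satisfies $\beta n\le\gamma n+C$.

If $B\le M$, Proposition 10 bounds the expression below by $\alpha k+\beta n+B-CE\ge M-CE$.

If $B>M$, increase $\beta$ until $B=M$. This can only decrease $\Lambda_{J_0}$, and by Proposition 10 the decreased value is at least $M-CE$. ∎

**Proof of Theorem 1** Theorem 2 and (31) give (2) for every finite $k\ge n$, and (3) extends it to $k=\infty$. The bound $A(0)\ge1/\sqrt2$ gives $c_*\ge3/2$. Appendix A shows that $c_*<6$. ∎

**Remark 12** *For small alphabets the main term is explicit. Taking $L=e^{u/2}$ in (13) for $u\ge2$ gives*

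$$1\le\sqrt2\,e^\alpha A(\alpha)\le1+Ce^{-\alpha/2}.$$

*Let $k\le n^{1/3}$. The expression $\alpha k+\frac32e^{-2\alpha/3}n^{1/3}$ is smallest at $\alpha=\frac12\log(n/k^3)$. So Theorem 2 yields*

$$\hat R(\mathcal I^n_{\Psi,k})=\frac k2\log\frac n{k^3}+\frac{3k}2+O\left(k\Big(\frac{k^3}n\Big)^{1/4}+k^{1/3}(\log n)^{5/3}+(\log n)^3\right).$$

**Remark 13** *We have no closed form for $c_*$, and we do not claim that the exponent $1/9$ is optimal. Lemmas 8 and 9 each produce it, so lowering it by this method requires improving both.*

## Appendix A. An Upper Bound on the Constant

We simulate the Gaussian model from a lattice. Fix $u>0$, let $w=\min\{u,1\}/12$, and define $h>0$ by $w=e^{-\pi^2/(2h^2)}$. Poisson summation gives

$$h\sum_{x\in h\mathbb Z}N_v(x-z)=1+2\sum_{i\ge1}w^{4vi^2}\cos(2\pi iz/h).$$

This is at least $1-2.01w$ for $v=1/4$, and at most $1+2.01w^2$ for $v=1/2$. We also have

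$$N_{1/2}(y-x)\,N_{1/2}(x-\theta)=N_1(y-\theta)\,N_{1/4}\left(x-\tfrac{y+\theta}2\right).$$

Together these give

$$e^{-u}N_1(y-\theta)\le\sum_{x\in h\mathbb Z}c_\theta(x)N_{1/2}(y-x),\qquad c_\theta(x)=\frac{e^{-u}hN_{1/2}(x-\theta)}{1-2.01w}.$$

For $w\le1/12$ we have $2.01w^2-\log(1-2.01w)\le2.4w\le u/5$. So $c_\theta$ has mass at most $e^{-4u/5}$.

For $\theta\in[0,L]$, the part of $c_\theta$ outside $[-\sqrt L,L+\sqrt L]$ is bounded by one function whose mass tends to $0$ as $L\to\infty$. Lemma 3(a), (c) and (e) therefore give

$$p(u)\le\frac{\chi(u)}h=\frac{\sqrt{2\log(1/w)}}\pi\,\chi(u),\qquad\chi(u)=-\log(1-e^{-4u/5}).$$

Expanding the logarithm gives

$$I_0=\int_0^\infty\chi(u)\,u^{-1/2}\,du=\sqrt{5\pi/4}\;\zeta(3/2)<5.18,$$

where $\zeta$ is Riemann's zeta function. From $\chi(u)\le\log\frac5{4u}+\frac{2u}5$ we get

$$I_1=\int_0^1\log(1/u)\,\chi(u)\,u^{-1/2}\,du\le16+4\log\tfrac54+\tfrac8{45}<17.08 .$$

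Since $A(0)=\int_0^\infty p(u)u^{-1/2}\,du$, the Cauchy–Schwarz inequality gives

$$A(0)^2\le\frac2{\pi^2}\,I_0\,(I_0\log12+I_1)<32 .$$

Hence $c_*=3(A(0)^2/4)^{1/3}<6$. ∎
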